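# Exact Minimax Estimation of a Normal Covariance Matrix of Large Effective Rank in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper treats minimax estimation of the $p\times p$ covariance matrix of a normal multivariate linear regression model with $n$ residual degrees of freedom, where $p\ge n+2$, under the intrinsic loss of Tsukuma and Kubokawa (2014). Over the matrices whose effective rank (the trace divided by the largest eigenvalue) is at least $r$, the minimax risk is finite if and only if $r>n+1$. For every integer $r$ with $n+2\le r\le p$, we find the minimax risk exactly and give a closed-form estimator that attains it. Among estimators based on the residuals, this estimator is admissible and, apart from a block that the loss ignores, it is the only minimax estimator. The sample means can improve on it, but they cannot lower the minimax risk. The proof rests on a convex-order inequality for the trace-normalized Gram matrix. For the precision matrix under a weighted quadratic loss, an Efron–Morris type estimator is shown to be exactly minimax for every integer $r$ with $n\le r\le p$.

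*AMS 2020 subject classifications:* Primary 62C20, 62H12; Secondary 62C15, 60E15.

*Key words and phrases:* admissibility, convex order, effective rank, high dimension, intrinsic loss, minimaxity, Moore–Penrose inverse.

## 1 Introduction

When the degrees of freedom $n$ are at least the dimension $p$, James and Stein (1961) obtained a minimax estimator of a normal covariance matrix under the Stein loss. Tsukuma and Kubokawa (2014) introduced a loss that yields the same estimator and remains usable for $p>n$, and they derived dominance results for every ordering of $n$ and $p$. Their work leaves aside the question of which estimator is minimax under this loss when $p>n$. We take up that question here.

To state the problem, let $X=(X_1,\dots,X_m)^t$ and $Y=(Y_1,\dots,Y_n)^t$ have independent rows with
$$
X_i\sim\mathcal N_p(\theta_i,\Sigma),\qquad Y_j\sim\mathcal N_p(0,\Sigma).\tag{1.1}
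$$
Here $\Theta=(\theta_1,\dots,\theta_m)^t$ and the positive definite matrix $\Sigma$ are unknown, and $m=0$ is allowed. Put $V=Y^tY$ and let $V^+$ be its Moore–Penrose inverse. The intrinsic loss is
$$
L_V(\widehat\Sigma,\Sigma)=\operatorname{tr}[\Sigma^{-1}\widehat\Sigma V^+\widehat\Sigma]-2\operatorname{tr}[\widehat\Sigma V^+]+\operatorname{tr}[\Sigma V^+].\tag{1.2}
$$
The last term cancels in every comparison of two risks. In a minimax problem it does not cancel, and for $p>n$ its expectation depends on $\Sigma$. The relevant feature of $\Sigma$ turns out to be the effective rank
$$
\rho(\Sigma)=\operatorname{tr}\Sigma/\lambda_1(\Sigma),
$$
where $\lambda_1$ denotes the largest eigenvalue. This quantity is familiar from Koltchinskii and Lounici (2017) and Bartlett et al. (2020). For $1\le r\le p$, let $\mathcal C_r=\{\Sigma:\rho(\Sigma)\ge r\}$. Minimaxity over $\mathcal C_r$ always refers to the supremum of the risk over all $\Theta$ and all $\Sigma\in\mathcal C_r$.

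For $p\ge n+2$, we establish the following.

(1) The minimax risk over $\mathcal C_r$ is finite if and only if $r>n+1$. In particular, every estimator has unbounded risk when $\Sigma$ is unrestricted.

(2) Let $r$ be an integer with $n+2\le r\le p$. Write $V=H\operatorname{diag}(l_1,\dots,l_n)H^t$ with $H^tH=I_n$. Then
$$
\widehat\Sigma_r=H\operatorname{diag}\Big(\frac{l_i}{p-r+nr\,l_i/\operatorname{tr}V}\Big)H^t\tag{1.3}
$$
is exactly minimax over $\mathcal C_r$. The least favorable matrices approach multiples of projections of rank $r$.

(3) For the same $r$, the estimator $\widehat\Sigma_r$ is admissible and essentially the unique minimax estimator among those based on $Y$. Hence the James–Stein type estimator is not minimax over $\mathcal C_r$ when $n\ge2$.

Earlier work for $p>n$ has concentrated on dominance. See Fourdrinier, Haddouche and Mezoued (2020) for the loss (1.2) in elliptical models, Tsukuma (2015) for Stein-type losses, and Kubokawa and Srivastava (2008) for the precision matrix. The functional form of (1.3) goes back to Efron and Morris (1976); the new points are its constants and its exact optimality. For $n\ge p$, Tsukuma and Kubokawa (2015) gave restrictions on $\Sigma$ under which the best equivariant estimator remains minimax. In the present problem the restriction changes the minimax estimator. Our lower bound uses priors with uniformly distributed eigenvectors, whose Bayes rules for a known spectrum are studied by Yekutieli et al. (2026). We know of no earlier exact minimax result over a class defined by effective rank.

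Section 2 reduces the lower bound to a problem with one scale parameter and proves (1). Section 3 derives a key inequality, proves (2) and (3), and examines the role of the sample means. Section 4 extends the results to linear mixed models and to the precision matrix, where we also give an estimator that does not require $r$.

## 2 Finiteness of the Minimax Risk

### 2.1 Notations and preliminaries

Throughout, $p>n\ge1$, and $\|\cdot\|$ is the Frobenius norm. An estimator is a measurable function of $(X,Y)$ whose values are symmetric matrices. Write $Y=Z\Sigma^{1/2}$, where $Z$ has independent standard normal entries, and put
$$
G=YY^t=Z\Sigma Z^t,\qquad \tau=\operatorname{tr}G,\qquad B=G/\tau,\qquad S=ZZ^t .
$$
The eigenvalues $l_1,\dots,l_n$ of $G$ are almost surely positive and distinct. Let $q_1,\dots,q_n$ be the corresponding unit eigenvectors, and put $b_i=l_i/\tau$ and $\partial_i=\partial/\partial l_i$. For an $n\times n$ matrix $M$, we write $M_{ii}=q_i^tMq_i$.

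Let $P=Y^tG^{-1}Y$ be the projection onto the span of the residuals. Any estimator can be decomposed as
$$
G^{-1}Y\widehat\Sigma=CY+D,\qquad C=G^{-1}Y\widehat\Sigma Y^tG^{-1},\qquad D=G^{-1}Y\widehat\Sigma(I_p-P).
$$
Since $V^+=Y^tG^{-2}Y$ and $DY^t=0$, we have
$$
L_V=\|G^{-1}Y(\widehat\Sigma-\Sigma)\Sigma^{-1/2}\|^2=\ell(C)+\operatorname{tr}D\Sigma^{-1}D^t+2\operatorname{tr}D\Sigma^{-1}Y^tC,\tag{2.1}
$$
where
$$
\ell(C)=\|CY\Sigma^{-1/2}-G^{-1}Y\Sigma^{1/2}\|^2=\operatorname{tr}C^2S-2\operatorname{tr}C+\operatorname{tr}\Sigma V^+.\tag{2.2}
$$
Thus the loss depends on $\widehat\Sigma$ only through $\widehat\Sigma V$. In particular, adding a positive multiple of $I_p-P$ makes (1.3) positive definite without changing its loss.

The first lemma is a weighted form of the identity of Stein (1977) and Haff (1980).

**Lemma 2.1** *Let $\Gamma$ be a symmetric matrix that commutes with $\Sigma$. Let $\Psi=\sum_i\psi_iq_iq_i^t$ be an orthogonally equivariant function of $G$, where the $\psi_i$ are smooth functions of $(l_1,\dots,l_n)$. Assume that $Z\mapsto\Psi Z$ is locally Lipschitz with derivatives of at most polynomial growth. Then*
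$$
E[\operatorname{tr}\Psi Z\Gamma Z^t]=E\Big[\operatorname{tr}\Gamma\operatorname{tr}\Psi+\sum_i(Z\Gamma\Sigma Z^t)_{ii}\Big\{2\partial_i\psi_i+\sum_{j\ne i}\frac{\psi_i-\psi_j}{l_i-l_j}\Big\}\Big].\tag{2.3}
$$

**Proof.** We may take $\Sigma=\operatorname{diag}(\lambda_k)$ and $\Gamma=\operatorname{diag}(\gamma_k)$. For the $k$-th column $z_k$ of $Z$, integration by parts gives $E[z_k^t\Psi z_k]=E[\operatorname{div}_{z_k}(\Psi z_k)]$.

Moving $z_k$ in the direction $q_j$ changes $G$ by $dG=\lambda_k(q_jz_k^t+z_kq_j^t)$. The perturbation formulas for eigenvalues and eigenvectors then give
$$
q_j^t(d\Psi)z_k=2\lambda_k(q_j^tz_k)^2\partial_j\psi_j+\lambda_k\sum_{i\ne j}(q_i^tz_k)^2\frac{\psi_i-\psi_j}{l_i-l_j}.
$$
The divergence is $\operatorname{tr}\Psi$ plus the sum of these terms over $j$. Multiplying by $\gamma_k$ and summing over $k$ yields (2.3). □

Put $M=Z\Sigma^2Z^t$. Taking $\Gamma=\Sigma$ and $\Psi=hI_n$, for a scalar function $h$ of the eigenvalues, gives
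$$
E[\tau h]=E\Big[n(\operatorname{tr}\Sigma)h+2\sum_iM_{ii}\partial_ih\Big].\tag{2.4}
$$

Every matrix in $\mathcal C_r$ can be rescaled so that
$$
\operatorname{tr}\Sigma=r,\qquad \Sigma\le I_p.\tag{2.5}
$$
Under (2.5), $M\le G$.

**Lemma 2.2** *If $r>n+1$ and (2.5) holds, then*
$$
E[\operatorname{tr}\Sigma V^+]\le E[\operatorname{tr}G^{-1}]\le\min\Big\{\frac{n}{r-n-1},\ \frac{E[\operatorname{tr}B^{-1}]}{nr-2}\Big\}.
$$

**Proof.** The first inequality follows from $\operatorname{tr}\Sigma V^+=\operatorname{tr}G^{-2}M$. For $\eta>0$, let $\Psi=(G+\eta I_n)^{-1}$ and $h=\operatorname{tr}\Psi$, so that $M_{ii}\psi_i\le1$. By (2.3) with $\Gamma=\Sigma$,
$$
n\ge E[\operatorname{tr}\Psi G]=E\Big[rh-\sum_iM_{ii}\psi_i(\psi_i+h)\Big]\ge(r-n-1)E[h].
$$
By (2.4), $E[\tau h]=E[nrh-2\sum_iM_{ii}\psi_i^2]\ge(nr-2)E[h]$. Letting $\eta\downarrow0$ in both inequalities completes the proof. □

### 2.2 Reduction to a scale problem

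For an integer $r$ with $n\le r\le p$, put
$$
s=p-r,\qquad c=nr.
$$
Let $W\sim\mathcal W_n(r,I_n)$, $\chi=\operatorname{tr}W$ and $B_r=W/\chi$. Then $\chi\sim\chi^2_c$, and $\chi$ is independent of $B_r$.

Fix $t>0$. Let $U$ be uniform on the $p\times n$ matrices with orthonormal columns, and let $\widetilde X$ be an $m\times p$ matrix of independent $\mathcal N(0,t)$ entries. Take $W$, $U$ and $\widetilde X$ to be independent. Given an estimator, let $C_\sigma$ and $D_\sigma$ be the values of $C$ and $D$ at
$$
(X,Y)=(\widetilde X,(\sigma W)^{1/2}U^t).\tag{2.6}
$$

**Lemma 2.3** *Let $r$ be an integer with $n\le r\le p$, and let $\bar R$ be the maximum risk of an estimator over $\mathcal C_r$. Then, for $0<\sigma<t$,*
$$
\bar R\ge E[\ell_0(C_\sigma)+\sigma^{-1}\|D_\sigma\|^2],\tag{2.7}
$$
*where $\ell_0(C)=\operatorname{tr}(C-W^{-1})^2W+s\operatorname{tr}C^2$.*

**Proof.** Let $O$ be uniform on the orthogonal group and let $0<\varepsilon<1$. Use the prior
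$$
\Sigma=\sigma\,O\operatorname{diag}(I_r,\varepsilon I_s)O^t,\qquad \theta_i\mid\Sigma\sim\mathcal N_p(0,tI_p-\Sigma),
$$
with the $\theta_i$ conditionally independent. Then $\Sigma\in\mathcal C_r$. Moreover, $X$ is distributed as $\widetilde X$ and is independent of $(Y,\Sigma)$.

Let $J=2P-I_p$. Since $J$ is orthogonal and $YJ=Y$, the posterior distribution is invariant under $\Sigma\mapsto J\Sigma J$. Since $DJ=-D$, this map reverses the sign of the last term in (2.1) and preserves the other two terms. Averaging the two losses and using $\Sigma^{-1}\ge\sigma^{-1}I_p$, we obtain
$$
\bar R\ge E[\ell(C)+\sigma^{-1}\|D\|^2].
$$

Write $Y=\sigma^{1/2}(Z_1,\varepsilon^{1/2}Z_2)O^t$, where $Z_1$ and $Z_2$ are standard normal matrices with $r$ and $s$ columns. Put $W_i=Z_iZ_i^t$ and $\widetilde W=W_1+\varepsilon W_2$. Then $Y=(\sigma\widetilde W)^{1/2}U^t$, where $U$ is uniform and independent of $(Z_1,Z_2)$. Also,
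$$
\ell(C)=\operatorname{tr}(C-\widetilde W^{-1})^2(\widetilde W-\varepsilon W_2)+\operatorname{tr}(C-\varepsilon\widetilde W^{-1})^2W_2 .
$$
As functions of $(\widetilde W,U,X)$, the matrices $C$ and $D$ do not depend on $\varepsilon$.

Since $r\ge n$, the matrix $W_1$ has a density $f_W$ that is continuous on the open positive definite cone. Given $W_2$, the density of $\widetilde W$ is $f_W(\widetilde W-\varepsilon W_2)$, which converges pointwise on this cone to $f_W(\widetilde W)$ as $\varepsilon\downarrow0$. The integrands are nonnegative. Hence Fatou's lemma and $E[W_2]=sI_n$ give (2.7). □

**Theorem 2.1** *Let $p\ge n+2$, and let $r\in[1,p]$ be real. The minimax risk over $\mathcal C_r$ under the loss (1.2) is finite if and only if $r>n+1$. If $r$ is an integer with $r\ge n+2$, then*
$$
\sup_{\Sigma\in\mathcal C_r}E[\operatorname{tr}\Sigma V^+]=\frac{n}{r-n-1}.\tag{2.8}
$$

**Proof.** The zero estimator has the scale-invariant risk $E[\operatorname{tr}\Sigma V^+]$. By Lemma 2.2, this risk is at most $n/(r-n-1)$ on $\mathcal C_r$ when $r>n+1$. For integer $r\ge n+2$, Lemma 2.3 gives the matching lower bound $E[\operatorname{tr}W^{-1}]=n/(r-n-1)$.

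If $r\le n+1$, then $\mathcal C_r\supset\mathcal C_{n+1}$, so it suffices to treat $r=n+1$. In this case $s\ge1$, and minimizing over $C$ gives
$$
\ell_0(C)\ge\operatorname{tr}W^{-1}-\operatorname{tr}(W+sI_n)^{-1}\ge\operatorname{tr}W^{-1}-n.
$$
Each diagonal element of $W^{-1}$ is the reciprocal of a $\chi^2_2$ variable. Therefore the right-hand side of (2.7) is infinite. □

## 3 Minimaxity Results in Estimation of the Covariance Matrix

### 3.1 A key inequality to minimaxity

For $u\ge0$, let $\Sigma_u=(\Sigma^{-1}+2uI_p)^{-1}$. The form of the normal density shows that, for $F\ge0$,
$$
E_\Sigma[e^{-u\tau}F(Y)]=|I_p+2u\Sigma|^{-n/2}E_{\Sigma_u}[F(Y)].\tag{3.1}
$$
This formula is a standard tool for ratios of quadratic forms; see Magnus (1986). It is useful here because $\mathcal C_r$ is closed under $\Sigma\mapsto\Sigma_u$.

**Theorem 3.1** *Let $r$ be an integer with $n\le r\le p$. Let $\phi$ be a nonnegative convex function on the positive definite $n\times n$ matrices of trace one. Then, for every $\Sigma\in\mathcal C_r$,*
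$$
E[\phi(B)]\le E[\phi(B_r)].
$$

**Proof.** We may assume that $\bar\phi=E[\phi(B_r)]$ is finite. The function $\widetilde\phi(G)=(\operatorname{tr}G)\phi(G/\operatorname{tr}G)$ is convex on the positive definite cone.

Suppose first that (2.5) holds. The vector of eigenvalues of $\Sigma$ is then a convex combination of vectors with $r$ ones and $s$ zeros. Hence $G$ is a convex combination of matrices that are each distributed as $W$. As in Marshall and Proschan (1965), Jensen's inequality gives $E[\widetilde\phi(G)]\le E[\widetilde\phi(W)]=c\bar\phi$. That is,
$$
E[\tau\phi(B)]\le\bar\phi\,E[\tau].\tag{3.2}
$$
Both sides are homogeneous of degree one in $\Sigma$, so (3.2) holds throughout $\mathcal C_r$.

It remains to remove the weight $\tau$. The eigenvalues of $\Sigma_u$ are $\lambda_k/(1+2u\lambda_k)$, and the ratio of each to the largest is at least $\lambda_k/\lambda_1$. Hence $\Sigma_u\in\mathcal C_r$. Applying (3.2) to $\Sigma_u$ and using (3.1), we get
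$$
E[\tau e^{-u\tau}\phi(B)]\le\bar\phi\,E[\tau e^{-u\tau}].
$$
Integration over $u\in(0,\infty)$ completes the proof. □

### 3.2 The minimax estimator

Define
$$
A=sI_n+cB,\qquad A_r=sI_n+cB_r,\qquad a_i=s+cb_i.
$$
The estimator (1.3) is $\widehat\Sigma_r=Y^tA^{-1}Y$, for which $C=A^{-1}$ and $D=0$.

**Theorem 3.2** *Let $r$ be an integer with $n+2\le r\le p$, and let $m\ge0$. Under the loss (1.2), the estimator $\widehat\Sigma_r$ is minimax over $\mathcal C_r$ among all estimators based on $(X,Y)$. The minimax risk is*
$$
\mu_r=\frac{n}{r-n-1}-E\big[\operatorname{tr}\{(p-r)I_n+nrB_r\}^{-1}\big].\tag{3.3}
$$
*If $\widehat\Sigma$ is minimax over $\mathcal C_r$ and depends only on $Y$, then $\widehat\Sigma V=\widehat\Sigma_rV$ almost surely.*

**Proof.** *Upper bound.* The risk of $\widehat\Sigma_r$ is scale invariant, so we assume (2.5). We first show that
$$
E[\operatorname{tr}A^{-2}S]\le E[\operatorname{tr}A^{-1}].\tag{3.4}
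$$
If $s=0$, then $\Sigma=I_p$ and $S=\tau B$, where $\tau$ is independent of $B$ and has mean $c$. Hence (3.4) holds with equality.

Now let $s\ge1$. Put $N=G-M$, so that $0\le N\le G$. Define
$$
g(b)=\frac{b}{(s+cb)^2},\qquad h=\operatorname{tr}A^{-2}B=\sum_ig(b_i),\qquad d_{ij}=\frac{a_j^{-2}-a_i^{-2}}{b_i-b_j}>0 .
$$
Both $A^{-2}$ and $h$ are smooth functions of $B$ with bounded derivatives, so Lemma 2.1 applies to them.

We split $S$ as $G+Z(I_p-\Sigma)Z^t$. For the first part, note that $\sum_il_i\partial_ih=0$ and
$$
\partial_ih=\tau^{-1}\sum_{j\ne i}b_j\{g'(b_i)-g'(b_j)\}.
$$
Therefore (2.4) gives
$$
E[\operatorname{tr}A^{-2}G]=E\Big[ch-\frac2\tau\sum_iN_{ii}\sum_{j\ne i}b_j\{g'(b_i)-g'(b_j)\}\Big].
$$
For the second part, use (2.3) with $\Gamma=I_p-\Sigma$ and $\partial_ib_i=\tau^{-1}\sum_{j\ne i}b_j$. This gives
$$
E[\operatorname{tr}A^{-2}Z(I_p-\Sigma)Z^t]=E\Big[s\operatorname{tr}A^{-2}-\frac1\tau\sum_iN_{ii}\sum_{j\ne i}(4cb_ja_i^{-3}+d_{ij})\Big].
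$$
Since $ch+s\operatorname{tr}A^{-2}=\operatorname{tr}A^{-1}$, adding the two identities yields
$$
E[\operatorname{tr}A^{-2}S]=E[\operatorname{tr}A^{-1}]-E\Big[\frac1\tau\sum_iN_{ii}\sum_{j\ne i}e_{ij}\Big],
$$
where
$$
e_{ij}=4cb_ja_i^{-3}+d_{ij}-2b_j\{g'(b_j)-g'(b_i)\}.
$$

We claim that $e_{ij}\ge0$. With $a=s+cb$, we have $g''(b)=c(2a^{-3}-6sa^{-4})$, and so
$$
-4ca^{-3}\le g''(b)\le2ca^{-3}.
$$
If $b_j>b_i$, then $g'(b_j)-g'(b_i)\le2ca_i^{-3}$, and hence $e_{ij}\ge d_{ij}$. If $b_j<b_i$, then
$$
g'(b_j)-g'(b_i)\le\int_{b_j}^{b_i}\frac{4c\,db}{(s+cb)^3}=2(b_i-b_j)d_{ij}.
$$
In this case $e_{ij}\ge d_{ij}\{1-4b_j(b_i-b_j)\}\ge d_{ij}(1-b_i^2)\ge0$. This proves (3.4).

Combining (2.2), (3.4) and Lemma 2.2, we find that the risk is at most $E[\operatorname{tr}f(B)]$, where
$$
f(b)=\frac1{(c-2)b}-\frac1{s+cb}.
$$
The function $f$ is positive, and it is convex because $f''(b)\ge2b^{-3}\{(c-2)^{-1}-c^{-1}\}>0$. Hence $B\mapsto\operatorname{tr}f(B)$ is convex, and Theorem 3.1 bounds the risk by $E[\operatorname{tr}f(B_r)]$. This bound equals $\mu_r$, because
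$$
\frac{E[\operatorname{tr}B_r^{-1}]}{c-2}=E[\operatorname{tr}W^{-1}]=\frac n{r-n-1}.
$$

*Lower bound.* We use the differential inequality method of Hodges and Lehmann (1951). Take any estimator with finite maximum risk $\bar R$. In the notation of Lemma 2.3, put
$$
\Delta=C_\sigma-A_r^{-1},\qquad k=\operatorname{tr}\Delta A_r^{-1}B_r.
$$
Since $W+sI_n=A_r+(\chi-c)B_r$, we have $E[\ell_0(A_r^{-1})]=\mu_r$ and
$$
\ell_0(C_\sigma)=\ell_0(A_r^{-1})+\operatorname{tr}\Delta^2(W+sI_n)+2(\chi-c)k .
$$
The function $\ell_0$ is the squared norm of an affine function of $C$. It has finite expectation at both $C_\sigma$ and $A_r^{-1}$, so $E[\operatorname{tr}\Delta^2(W+sI_n)]<\infty$. Lemma 2.3 now gives, for $0<\sigma<t$,
$$
\bar R-\mu_r\ge E[\operatorname{tr}\Delta^2W]+2E[(\chi-c)k]+\sigma^{-1}E\|D_\sigma\|^2.\tag{3.5}
$$

By the Cauchy–Schwarz inequality,
$$
(E|k|)^2\le\kappa^{-1}E[\operatorname{tr}\Delta^2W],\qquad \kappa^{-1}=E[\chi^{-1}\operatorname{tr}A_r^{-2}B_r].
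$$
Here $\kappa^{-1}\le c^{-2}E[\operatorname{tr}W^{-1}]<\infty$.

Put $x=\log\sigma$ and $\beta(x)=E[k]$. The statistic $k$ is a fixed function of $\sigma\chi$ and $(B_r,U,\widetilde X)$, and the laws of $\sigma\chi$ form an exponential family. Hence $\beta$ is differentiable, with $2\beta'(x)=E[(\chi-c)k]$. Thus (3.5) implies
$$
\kappa\beta(x)^2+4\beta'(x)\le\bar R-\mu_r\qquad(x<\log t).\tag{3.6}
$$
Suppose that $\zeta=\mu_r-\bar R>0$. Then the bounded function $\arctan(\beta\sqrt{\kappa/\zeta})$ has derivative at most $-\sqrt{\kappa\zeta}/4$ on a half-line, which is impossible. Therefore $\bar R\ge\mu_r$.

*Uniqueness.* Suppose that $\bar R=\mu_r$ and that the estimator does not depend on $X$. Since $t$ is arbitrary, (3.6) holds for all real $x$. Thus $\beta$ is nonincreasing, and $(1/\beta)'\ge\kappa/4$ wherever $\beta\ne0$.

If $\beta(x_0)>0$, then $1/\beta$ is positive on $(-\infty,x_0]$ and yet tends to $-\infty$ as $x\to-\infty$. If $\beta(x_0)<0$, the corresponding contradiction arises on $[x_0,\infty)$. Hence $\beta\equiv0$, and (3.5) forces $\Delta=0$ and $D_\sigma=0$ almost surely.

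The law of $(\sigma W)^{1/2}U^t$ is equivalent to Lebesgue measure. Therefore $C=A^{-1}$ and $D=0$ almost everywhere, which means that $\widehat\Sigma V=\widehat\Sigma_rV$. □

An estimator that dominates $\widehat\Sigma_r$ is itself minimax over $\mathcal C_r$. Uniqueness therefore gives the following corollary.

**Corollary 3.1** *Under the assumptions of Theorem 3.2, $\widehat\Sigma_r$ is admissible among estimators based on $Y$. This holds both when $\Sigma$ ranges over $\mathcal C_r$ and when it ranges over all positive definite matrices.*

### 3.3 The role of the sample means

By Theorem 3.2, the matrix $X$ cannot lower the minimax risk. It can still be used to improve on $\widehat\Sigma_r$, as in the variance problem of Stein (1964). We use a smooth factor of the kind studied by Maruyama and Strawderman (2006), namely $w=\tau/(\tau+\|X\|^2)$.

**Proposition 3.1** *Let $m\ge1$, and let $r$ be an integer with $n+2\le r\le p$. If*
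$$
0<\epsilon<\frac{4m}{(s+c)^2\{np(n+2)+4m\}},
$$
*then $Y^t(A^{-1}-\epsilon wA)Y$ has strictly smaller risk than $\widehat\Sigma_r$ for every $\Theta$ and every $\Sigma\in\mathcal C_r$.*

**Proof.** Since $\operatorname{tr}A=np$ and $A\le(s+c)I_n$, formula (2.2) bounds the risk difference by
$$
\epsilon^2(s+c)^2E[w^2\operatorname{tr}S]-2\epsilon E[w(\operatorname{tr}S-np)].
$$
Applying (2.3) with $\Gamma=I_p$, conditionally on $X$, gives
$$
E[w(\operatorname{tr}S-np)]=2E[w(1-w)],\qquad E[w^2\operatorname{tr}S]=E[npw^2+4w^2(1-w)].
$$

Now write $(\tau+\|X\|^2)^{-2}=\int_0^\infty ue^{-u(\tau+\|X\|^2)}du$. After weighting by the exponential factor, $X$ and $Y$ remain independent and normal with row covariance $\Sigma_u$, and $Y$ remains centered. Under that law,
$$
E[\tau^2]\le n(n+2)(\operatorname{tr}\Sigma_u)^2,\qquad E[\tau\|X\|^2]\ge nm(\operatorname{tr}\Sigma_u)^2.
$$
Integrating over $u$ yields $mE[w^2]\le(n+2)E[w(1-w)]$. Hence the risk difference is at most
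$$
\epsilon\big[\epsilon(s+c)^2\{np(n+2)/m+4\}-4\big]E[w(1-w)]<0.\qquad\square
$$

### 3.4 Comparison of maximum risks

Tsukuma and Kubokawa (2014, proof of Theorem 2.2) showed that, for $p>n$, the best multiple $\widehat\Sigma^{US}=V/p$ and the James–Stein type estimator $\widehat\Sigma^{JS}$ have the risks
$$
E[\operatorname{tr}\Sigma V^+]-\frac np\qquad\text{and}\qquad E[\operatorname{tr}\Sigma V^+]-\sum_{i=1}^n\frac1{n+p-2i+1},
$$
respectively. Their maximum risks over $\mathcal C_r$ follow from (2.8).

For both estimators, the matrix $C$ has nonrandom eigenvalues. The same is true of the Dey–Srinivasan type estimator in that paper. By the uniqueness in Theorem 3.2, none of the three is minimax over $\mathcal C_r$ when $n\ge2$.

Suppose that $p\to\infty$ with $n/p\to y$ and $r/p\to\varrho$, where $0<y<\varrho<1$. The law of Marčenko and Pastur (1967) gives $\mu_r\to y/(\varrho-y)-v$, where $v$ is the positive root of
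$$
(1-\varrho)v^2+(1-y)v-y=0.
$$
For $\widehat\Sigma^{US}$ and $\widehat\Sigma^{JS}$, the limits are obtained by replacing $v$ with $y$ and $\frac12\log\{(1+y)/(1-y)\}$, respectively.

Table 1: Limits of the maximum risks over $\mathcal C_r$

| $n/p$ | $r/p$ | $\widehat\Sigma^{US}$ | $\widehat\Sigma^{JS}$ | $\widehat\Sigma_r$ |
|---|---|---|---|---|
| 0.2 | 0.50 | 0.467 | 0.464 | 0.447 |
| 0.2 | 0.90 | 0.086 | 0.083 | 0.043 |
| 0.5 | 0.75 | 1.500 | 1.451 | 1.268 |
| 0.5 | 0.90 | 0.750 | 0.701 | 0.396 |
| 0.5 | 0.99 | 0.520 | 0.471 | 0.040 |

The relative gain is modest at the lower values of $r/p$. As $\varrho\to1$, the limit for $\widehat\Sigma_r$ tends to zero, while the other two limits stay positive.

## 4 Extensions

### 4.1 Estimation of the covariance matrix in linear mixed models

In the canonical mixed model, $X_i\sim\mathcal N_p(0,\Sigma+\Sigma_A)$ with an unknown nonnegative definite $\Sigma_A$, and $Y$ is as in (1.1). The risk of an estimator based on $Y$ is unchanged. The prior in Lemma 2.3 amounts to the choice $\Sigma_A=tI_p-\Sigma$, so the lower bounds are unchanged as well.

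Hence Theorems 2.1 and 3.2 hold in this model, with the supremum over $\Theta$ replaced by the supremum over $\Sigma_A$. Proposition 3.1 carries over by integration with respect to $\Theta$.

### 4.2 Estimation of the precision matrix

For an estimator $\delta$ of $\Sigma^{-1}$, Tsukuma and Kubokawa (2014) used the loss
$$
L(\delta,\Sigma^{-1})=\operatorname{tr}[\{(\delta-\Sigma^{-1})V\}^2]=\|Y\delta Y^t-S\|^2.\tag{4.1}
$$
The best multiple $pV^+$ has the constant risk $R_0=n(n+1)p$. Their James–Stein type estimator has the constant risk $R_0-n(n^2-1)/3$.

Under this loss we can treat a larger class. Put
$$
\rho_2(\Sigma)=\frac{(\operatorname{tr}\Sigma)^2}{\operatorname{tr}\Sigma^2},\qquad \mathcal C_r^{(2)}=\{\Sigma:\rho_2(\Sigma)\ge r\}\supset\mathcal C_r .
$$
Also put $T=\operatorname{tr}B^2=\operatorname{tr}V^2/(\operatorname{tr}V)^2$ and $\omega(x)=(x+n+1)/(nx+2)$. The function $\omega$ is nonincreasing.

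**Lemma 4.1** *For every $\Sigma$, we have $E[T]\le\omega(\rho_2(\Sigma))$. Moreover, $E[\operatorname{tr}B_r^2]=\omega(r)$.*

**Proof.** Direct calculation gives
$$
E[\operatorname{tr}G^2]=n(\operatorname{tr}\Sigma)^2+n(n+1)\operatorname{tr}\Sigma^2,\qquad E[\tau^2]=n^2(\operatorname{tr}\Sigma)^2+2n\operatorname{tr}\Sigma^2.
$$
Hence $E[\tau^2T]=\omega(\rho_2(\Sigma))E[\tau^2]$. The same calculation for $W$, together with the independence of $\chi$ and $B_r$, gives the second assertion.

Since $d\Sigma_u/du=-2\Sigma_u^2$, the Cauchy–Schwarz inequality gives
$$
\frac d{du}\log\rho_2(\Sigma_u)=4\Big(\frac{\operatorname{tr}\Sigma_u^3}{\operatorname{tr}\Sigma_u^2}-\frac{\operatorname{tr}\Sigma_u^2}{\operatorname{tr}\Sigma_u}\Big)\ge0 .
$$
By (3.1), it follows that $E[\tau^2e^{-u\tau}T]\le\omega(\rho_2(\Sigma))E[\tau^2e^{-u\tau}]$. Multiplying by $u$ and integrating over $(0,\infty)$ completes the proof. □

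Consider the Efron–Morris type estimators
$$
\delta_\gamma=(p-\gamma)V^++\frac{n\gamma}{\operatorname{tr}V}I_p,
$$
where $\gamma=\gamma(T)$ is smooth on $[1/n,1]$. For these estimators, $Y\delta_\gamma Y^t=pI_n+\gamma(nB-I_n)$.

Apply (2.3) with $\Gamma=I_p$ and $\psi_i=\gamma(nb_i-1)$, and use $l_i\partial_iT=2b_i(b_i-T)$. With $T_3=\operatorname{tr}B^3$, the risk of $\delta_\gamma$ is
$$
R_0+nE\big[\gamma^2(nT-1)-2\gamma(n+1-2T)-8\gamma'(T_3-T^2)\big].\tag{4.2}
$$

**Theorem 4.1** *Let $p>n$ and $m\ge0$, and let $r$ be an integer with $n\le r\le p$. Under the loss (4.1), the estimator*
$$
\delta_r=(p-r)V^++\frac{nr}{\operatorname{tr}V}I_p
$$
*is minimax over both $\mathcal C_r$ and $\mathcal C_r^{(2)}$. In both cases the minimax risk is*
$$
\mu_r^*=n(n+1)p-\frac{n(n-1)(n+2)r^2}{nr+2}.
$$
*Every minimax estimator $\delta$ that depends only on $Y$ satisfies $V\delta V=V\delta_rV$ almost surely.*

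**Proof.** By (4.2), the risk of $\delta_r$ is $R_0+nr\{(nr+4)E[T]-r-2n-2\}$. On $\mathcal C_r^{(2)}$, Lemma 4.1 gives $E[T]\le\omega(r)$. Hence the risk is at most
$$
n(n+1)s+2c\,\omega(r)=\mu_r^*.
$$

For the lower bound, let $\delta$ have finite maximum risk $\bar R$ over $\mathcal C_r$. Let $K_\sigma$ be the value of $Y\delta Y^t$ at (2.6). Under the prior in Lemma 2.3, $S=\widetilde W+(1-\varepsilon)W_2$. The same application of Fatou's lemma gives, with $W_2$ independent of the other variables,
$$
\bar R\ge E\|K_\sigma-W-W_2\|^2=n(n+1)s+E\|K_\sigma-sI_n-W\|^2 .
$$
Put $\Delta=K_\sigma-A_r$ and $k=-\operatorname{tr}\Delta B_r$. Then $K_\sigma-sI_n-W=\Delta-(\chi-c)B_r$. Since $E[(\chi-c)^2\operatorname{tr}B_r^2]=2c\,\omega(r)$, we obtain
$$
\bar R-\mu_r^*\ge E\|\Delta\|^2+2E[(\chi-c)k].
$$
Because $|k|\le\|\Delta\|$, inequality (3.6) holds with $\kappa=1$ and with $\mu_r^*$ in place of $\mu_r$. The arguments following (3.6) give both $\bar R\ge\mu_r^*$ and uniqueness. □

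For fixed $n\ge2$, the reduction $R_0-\mu_r^*$ is of order $r$. The reduction achieved by the James–Stein type estimator does not grow with $r$ or $p$.

Finally, $r$ can be estimated from the data, in the spirit of Ledoit and Wolf (2004), while keeping a finite-sample guarantee. The resulting estimator need not be nonnegative definite.

**Proposition 4.1** *Let $p>n\ge3$. Put $\gamma_0=n-1-4/n$ and $\hat r=\gamma_0/(nT-1)$. Under the loss (4.1), the estimator $\delta_{\hat r}$ dominates $pV^+$ over all positive definite $\Sigma$. Moreover, for every integer $r$ with $n\le r\le p$, its risk on $\mathcal C_r^{(2)}$ is at most*
$$
R_0-\Big(\frac{n^2-n-4}{n^2+n-2}\Big)^2(R_0-\mu_r^*).
$$

**Proof.** For $\eta>0$, let $\gamma=\gamma_0/(nT-1+\eta)$. Since $\max_ib_i\le\sqrt T$,
$$
0\le T_3-T^2=\sum_ib_i\Big(b_i-\frac1n\Big)^2-\Big(T-\frac1n\Big)^2\le\Big(T-\frac1n\Big)\Big(\sqrt T-T+\frac1n\Big).
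$$
Using $\gamma'=-n\gamma/(nT-1+\eta)$, we obtain
$$
\gamma(n+1-2T)+4\gamma'(T_3-T^2)\ge\gamma\{\gamma_0+2(1-\sqrt T)^2\}\ge\gamma\gamma_0 .
$$
Also, $\gamma^2(nT-1)\le\gamma\gamma_0$. By (4.2) and Jensen's inequality, the risk of $\delta_\gamma$ is therefore at most $R_0-n\gamma_0^2/(nE[T]-1+\eta)$.

Let $\eta\downarrow0$, and apply Fatou's lemma and Lemma 4.1. The risk of $\delta_{\hat r}$ is then at most
$$
R_0-\frac{n\gamma_0^2\{n\rho_2(\Sigma)+2\}}{(n-1)(n+2)}<R_0 .
$$
If $\rho_2(\Sigma)\ge r$, the ratio of this reduction to $R_0-\mu_r^*$ is at least $[n\gamma_0/\{(n-1)(n+2)\}]^2$, which is the stated constant. □

The exact minimax risks for noninteger $r$, and for $r<n$ under the loss (4.1), are not determined here. We also leave open whether $\widehat\Sigma_r$ remains minimax over $\mathcal C_r^{(2)}$ under the intrinsic loss.
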